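# Limits of Same-Batch Adaptation for Stochastic Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many stochastic gradient methods select step and batch sizes from quantities measured on one mini-batch at a time. In this paper, we study how much such methods can adapt. We first consider the ARAS algorithm of Lotfi et al., whose convergence and complexity were left open. For every choice of its parameters, we construct a least-squares problem on which its gradient norms stay bounded away from zero, and noise-free convex quadratics on which it needs $\exp(\Omega(\epsilon^{-2}))$ iterations to reach gradient norm $\epsilon$. We then prove a lower bound for every rule that uses bounded scalar step sizes and sees each mini-batch only up to an orthogonal transformation, whatever its memory, randomization and averaging. Given a large budget of $T$ samples and batch sizes at most $m\le T/(\ln T)^5$, such a rule has an expected optimality gap $\Omega(\sqrt{T/m}/\ln T)$ times that of SGD with a tuned constant step size, on one of two explicit least-squares problems in the plane. A single test that combines different batches recovers the error bounds of tuned SGD on both problems.

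## 1 Introduction and related work

In this paper, we establish limits on automatic step size selection for the stochastic problem
$$\min_{x\in\mathbb R^n} f(x),\qquad f(x):=\mathbb E_\xi[F(x,\xi)], \tag{1}$$
which includes finite sums $f=\frac1N\sum_{i=1}^N f_i$. Stochastic Gradient Descent (SGD) performs the update
$$x_{k+1}=x_k-\alpha_k g_k,\qquad g_k=g(x_k,\xi_k):=\frac1{m_k}\sum_{i=1}^{m_k}\nabla F(x_k,\xi_{k,i}), \tag{2}$$
where $\xi_k$ is a batch of $m_k$ samples.

Lotfi, Bonniot de Ruisselet, Orban and Lodi [10] propose to choose $\alpha_k$ and $m_k$ with their Adaptive Regularization and Adaptive Sampling algorithm (ARAS). It runs a ratio test until a diagnostic signals the stationary phase, and then shrinks the steps and enlarges the batches. The diagnostic comes from Pflug [14] and Chee and Toulis [6], with one change. The original statistic multiplies gradients of two different batches, whereas ARAS multiplies two gradients of the *same* batch. The authors of [10] regard global convergence as plausible and leave the rate and the iteration complexity open.

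After this change, no quantity used by ARAS compares the directions of two batches. The same holds for stochastic line searches [17], stochastic Polyak steps [9, 12], AdaGrad-Norm [18] and the norm test [3]. This suggests a broader question: can any method built from such quantities replace tuning?

Failures of individual rules are known. Vaswani et al. [16] and Orvieto et al. [12] show that line-search and Polyak steps with decaying multipliers can converge to the wrong point. Zhang et al. [19] give a counterexample for step sizes learned from in-sample feedback. Pesme et al. [13] show that the original Pflug test is unreliable on quadratics. These results leave room for a better rule with a longer memory. For unrestricted algorithms, Carmon and Hinder [4] determine the price of an unknown distance to the solution, which is only logarithmic for convex losses with a known Lipschitz constant. To our knowledge, no polynomial price has been established for the whole class of same-batch rules.

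Our proof uses two classical statistical ideas. The first is that a small Gaussian mean $\beta$, observed without its sign, contributes a divergence of order only $\beta^4$, as in symmetric mixtures [5]. The second is the two-point argument that limits adaptive estimation [2]. A related limitation of residual-based early stopping in inverse problems appears in [1]. The new difficulty is that the rule itself moves the point at which it takes its measurements.

**Notation.** The norm $\|\cdot\|$ is Euclidean, and $\operatorname{gap}(x):=f(x)-\inf f$. We write $\mathrm{KL}$ for the Kullback–Leibler divergence and $\mathrm{TV}$ for the total variation distance.

### 1.1 Framework and definitions

**Definition 1.1.** A *same-batch rule* with budget $T$, maximal batch size $m$ and maximal step size $A$ operates as follows.

1. At iteration $k$, it chooses $m_k\in\{1,\dots,m\}$, draws $m_k$ fresh independent samples, and is shown the functions
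$$d\mapsto F(x_k+d,\xi_{k,i}),\qquad i=1,\dots,m_k. \tag{3}$$
2. It then chooses $\alpha_k\in[0,A]$ and applies (2).
3. It stops after some number $K$ of iterations with $\sum_{k<K}m_k\le T$, chooses real numbers $p_0,\dots,p_{K-1}$, and returns $\hat x=x_0-\sum_{k<K}p_kg_k$.

Each decision is a measurable function of a random seed and of the functions shown so far. No decision changes if the functions (3) of any one iteration are all composed with the same orthogonal matrix.

A rule may thus use loss values, gradient norms, sample variances, batch Hessian spectra and exact line searches on the batch, and it may remember all of them. Its output may be the last iterate or any adaptively weighted average of iterates. A batch is discarded by setting $\alpha_k=0$.

ARAS is a same-batch rule with $A=1/\sigma_{\min}$, where $\sigma_{\min}$ is its smallest regularization parameter. So are the methods of [3, 9, 12, 17, 18] when their steps and batches are capped. The definition excludes momentum, coordinatewise step sizes, the original Pflug statistic and distance-based rules [8, 13].

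### 1.2 Contributions and organization

Section 2 answers the question of [10] in the negative. ARAS may never leave its first phase, and when it does, it may need exponentially many iterations.

Section 3 contains our main result. It gives two least-squares problems that no same-batch rule can tell apart, although they require very different step sizes. Every such rule therefore loses a polynomial factor against tuned SGD. Section 4 concludes, and Appendix A contains the proofs.

## 2 Adaptive regularization with a same-batch diagnostic

### 2.1 Formulation of ARAS

The parameters of ARAS [10, Algorithm 3] are $0<\sigma_{\min}\le\sigma_0$, $0<\eta<1$, $0<\gamma_1<1<\gamma_2$, batch sizes $m_0$ and $m_{\max}$, and an integer burn-in $k_b$. The step size is $\alpha_k=1/\sigma_k$, and every step is accepted. We let the algorithm run without a limit on the number of epochs.

In the *transient phase*, batches have size $m_0$. With $f(\cdot,\xi_k)$ the batch loss and $S_0=0$, the algorithm computes
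$$\rho_k=\frac{f(x_k,\xi_k)-f(x_{k+1},\xi_k)}{\|g_k\|^2/\sigma_k},\qquad S_{k+1}=S_k+g(x_{k+1},\xi_k)^\top g_k.$$
It picks $\sigma_{k+1}\in[\max(\sigma_{\min},\gamma_1\sigma_k),\sigma_k]$ if $\rho_k\ge\eta$, and $\sigma_{k+1}\in[\sigma_k,\gamma_2\sigma_k]$ otherwise. The phase ends as soon as $k>k_b$ and $S_{k+1}<0$.

If the *stationary phase* starts at iteration $k_s$, then $\sigma_{k_s+j}=(j+1)\sigma_{k_s}$ for $j\ge0$. Batch sizes are then set by a norm test and capped by $m_{\max}$.

### 2.2 Convergence and complexity analysis

The results below hold for every admissible choice of $\sigma_{k+1}$. We begin with what the diagnostic measures.

**Lemma 2.1.** *Suppose that each $\nabla f_i$ is $L$-Lipschitz and that the batch gradients $g_k$ are nonzero. During the transient phase,*
$$\rho_k\ge1-\frac{L}{2\sigma_k},\qquad S_{k+1}-S_k\ge\Big(1-\frac L{\sigma_k}\Big)\|g_k\|^2,\qquad \sigma_k\le\sigma_{\max}:=\max\Big(\sigma_0,\frac{\gamma_2L}{2(1-\eta)}\Big).$$

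The statistic can therefore decrease only after a step longer than $1/L$, however large the noise is.

**Theorem 2.2.** *Fix any parameters of ARAS. In both of the following cases, the transient phase never ends, whichever batches are drawn.*

*(i) Let $h=(1-\eta)\sigma_{\min}$ and $N=\lceil2m_0\sigma_0/h\rceil$. Let $f_i(x)=\frac h2\|x-e_i\|^2$, where $e_1,\dots,e_N$ is the standard basis of $\mathbb R^N$, and let $x_0=0$. Then $\|\nabla f(x_k)\|\ge h/N$ for all $k\ge0$.*

*(ii) Let $m_0=1$ and $f_i(x)=\ln(1+e^{-z_i^\top x})$, where the $z_i$ are any nonzero vectors for which $f$ has a unique minimizer. Then there is $\kappa>0$ such that $\max(\|\nabla f(x_k)\|,\|\nabla f(x_{k+1})\|)\ge\kappa$ for all $k\ge0$.*

Part (i) rules out even $\liminf\|\nabla f(x_k)\|=0$. Part (ii) concerns ordinary logistic regression and shows that the failure does not require a large $\sigma_{\min}$.

Conversely, the diagnostic can fire when there is no noise at all. The harmonic step sizes then cause the slowdown familiar from Nemirovski et al. [11].

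**Theorem 2.3.** *Fix any parameters of ARAS and let $h=2\sigma_0\gamma_2^{k_b+1}$. For every sufficiently small $\epsilon>0$, there are a convex quadratic $f$ on $\mathbb R^2$ with $h$-Lipschitz gradient and a point $x_0$ with $\operatorname{gap}(x_0)=1+h/2$ such that the following holds. If $f_i=f$ for all $i$, ARAS leaves the transient phase at the first opportunity, and*
$$\|\nabla f(x_k)\|>\epsilon\qquad\text{for all } k<\exp\Big(\frac{\sigma_{\min}}{4\epsilon^2}-k_b-3\Big).$$

On these instances, the algorithm ARIG, from which ARAS is derived in [10], needs $O(\epsilon^{-2})$ iterations.

## 3 A lower bound for all same-batch rules

One could repair the failures above by changing the diagnostic and the decay of the steps. We now show that no repair within Definition 1.1 can compete with tuning.

### 3.1 A pair of least-squares problems

**Assumption 1.** The parameters satisfy $A\ge1$ and $1\le m\le T/(\ln T)^5$.

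Taking $A\ge1$ loses no generality, since $A$ is only an upper bound on the steps. Define
$$c:=10^{-5},\qquad \theta:=\Big(\frac{c}{\sqrt{mT}}\Big)^{1/2},\qquad \mu:=\frac{\theta^2}{A}. \tag{4}$$
We make no attempt to optimize constants. Fix $r\in\mathbb R$. For $b\in\mathbb R$, problem $\Pi_b$ is (1) with $x=(u,v)$, $x_0=0$, $\xi=(\xi',\xi'')\sim\mathcal N(0,I)$ and
$$F(x,\xi)=\frac12(u+r-\xi')^2+\frac1{2\mu}(\mu v+b-\xi'')^2. \tag{5}$$
The Hessian is $\operatorname{diag}(1,\mu)$, the gradient noise is standard Gaussian, and
$$\operatorname{gap}(x)=\frac12(u+r)^2+\frac1{2\mu}(\mu v+b)^2. \tag{6}$$

We compare $\Pi_0$ and $\Pi_\theta$, which differ only in the location of the minimizer. On $\Pi_0$, the flat coordinate starts at its optimal value, and large steps add noise to it. On $\Pi_\theta$, it contributes $A/2$ to the initial gap, and small steps cannot remove that amount. The rule may be designed with full knowledge of both problems.

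### 3.2 Indistinguishability and complexity analysis

**Theorem 3.1.** *There is an absolute constant $T_0$ such that the following holds for $T\ge T_0$ under Assumption 1. For every $r$ and every same-batch rule, the joint laws of all its decisions on $\Pi_0$ and on $\Pi_\theta$ are within total variation distance $14c$.*

In particular, any same-batch diagnostic fires at almost the same time, in distribution, on the two problems.

The order of $\theta$ in Theorem 3.1 is sharp. A rule may stay at $x_0$, draw $\lfloor T/m\rfloor$ batches of size $m$, and record $m$ times the squared second coordinate of each $g_k$. This quantity is invariant because the second axis is an eigenspace of the batch Hessian. It has mean $1+mb^2$ and variance $2+4mb^2$. By Chebyshev's inequality, its average separates $b=0$ from $b^2\ge C/\sqrt{mT}$ with high probability when $C$ is a large constant.

Our main theorem turns indistinguishability into an optimization error.

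**Theorem 3.2.** *There is an absolute constant $T_0$ such that the following holds for $T\ge T_0$ under Assumption 1. For every $r$ and every same-batch rule, at least one of the following statements is true:*

*(i) on $\Pi_0$, $\operatorname{gap}(\hat x)\ge A\sqrt{m/T}$ with probability at least $1/2000$;*

*(ii) on $\Pi_\theta$, $\operatorname{gap}(\hat x)\ge A/8$ with probability at least $1/2$.*

### 3.3 Comparison with tuned SGD

Both problems are easy once the step size is tuned, and one test across batches suffices to tune it.

**Proposition 3.3.** *Let Assumption 1 hold, let $r=1$, and let $T$ be sufficiently large in terms of $A$. Define*
$$\bar\alpha_0:=\frac{\ln T}{T},\qquad \bar\alpha_\theta:=\frac{\ln T}{\mu T}=\frac Ac\sqrt{\frac mT}\,\ln T.$$
*For $b\in\{0,\theta\}$, SGD with batch size one and constant step size $\bar\alpha_b$ satisfies $\mathbb E[\operatorname{gap}(x_T)]\le2\bar\alpha_b$ on $\Pi_b$.*

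*The following method satisfies the same two bounds without knowing $b$. It averages the second coordinates of $\lfloor T/2\rfloor$ sample gradients at $x_0$. It then spends the remaining samples on SGD, with step size $\bar\alpha_\theta$ if the absolute value of the average exceeds $\theta/2$, and $\bar\alpha_0$ otherwise.*

**Corollary 3.4.** *Let Assumption 1 hold and let $T$ be sufficiently large in terms of $A$. Every same-batch rule has the following properties.*

*(i) For $r=1$, on at least one of $\Pi_0$ and $\Pi_\theta$,*
$$\mathbb E[\operatorname{gap}(\hat x)]\ \ge\ \frac c{32}\,\frac{\sqrt{T/m}}{\ln T}\ \inf_{0<\alpha\le1}\mathbb E[\operatorname{gap}(x_T^\alpha)],$$
*where $x_T^\alpha$ is the last iterate of SGD with batch size one and constant step size $\alpha$.*

*(ii) For $r=0$, suppose that on both problems*
$$\mathbb E[\operatorname{gap}(\hat x)]\le C\Big(\frac D{\sqrt T}+\frac{D^2+1}{T}\Big),$$
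*where $D$ is the distance from $x_0$ to the minimizer. Then $C\ge\frac c{32}(T/m)^{1/4}$.*

For fixed $m$ and $A$, the factor in (i) equals the condition number $1/\mu$ up to a logarithm and a constant. The bound in (ii) is the usual guarantee of SGD tuned with knowledge of $D$ [7], with an added $1/T$ term. Hence no same-batch rule attains that guarantee up to logarithmic factors when $m\le T^{1-a}$ for a fixed $a>0$.

## 4 Conclusions and future work

We showed that ARAS has no general convergence guarantee, and that its second phase can be exponentially slow. We also showed that the restriction to same-batch information has a polynomial cost, which memory, randomization and averaging do not remove. On our examples, a same-batch rule with $T$ samples resolves the squared gradient only down to order $(mT)^{-1/2}$, while combining batches resolves it down to order $1/T$.

The general lower bound uses problems that depend on $T$, $m$ and $A$. It does not cover unbounded steps, momentum, or batches comparable to the whole budget. It remains open whether the exponent $1/2$ in Corollary 3.4(i) is the largest possible over all quadratic problems.

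## Appendix A Proofs

### A.1 Results on ARAS

**Proof of Lemma 2.1.** The batch loss has an $L$-Lipschitz gradient. The descent lemma gives the first inequality, and $\|g(x_{k+1},\xi_k)-g_k\|\le L\|g_k\|/\sigma_k$ gives the second. If $\sigma_k\ge L/(2(1-\eta))$, then $\rho_k\ge\eta$ and $\sigma_{k+1}\le\sigma_k$. Otherwise $\sigma_{k+1}\le\gamma_2L/(2(1-\eta))$. The third inequality follows by induction. ∎

**Proof of Theorem 2.2.** (i) Let $\bar e_k$ be the average of the basis vectors in batch $k$. Then
$$x_{k+1}=(1-h/\sigma_k)x_k+(h/\sigma_k)\bar e_k,\qquad 0<h/\sigma_k\le1-\eta.$$
By induction, $x_k$ has nonnegative coordinates with sum less than one, so $g_k=h(x_k-\bar e_k)\ne0$. Lemma 2.1 with $L=h$ gives $\rho_k\ge\eta$ and $S_{k+1}>S_k$. The transient phase therefore never ends, and $\sigma_k\le\sigma_0$.

If sample $i$ belongs to batch $k$, the $i$-th coordinate of $x_{k+1}$ is at least $h/(\sigma_0m_0)\ge2/N$. The $i$-th coordinate of $\nabla f(x)$ is $h(x^{(i)}-1/N)$, so $\|\nabla f(x_{k+1})\|\ge h/N$. Finally, $\|\nabla f(x_0)\|=h/\sqrt N\ge h/N$.

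(ii) At every point, $\nabla f_i$ is a negative multiple of $z_i$. All increments of $S_k$ are thus positive, and the transient phase never ends. Lemma 2.1 applies with $L=\max_i\|z_i\|^2/4$.

Let $x^*$ be the minimizer and let $a=\min_i\|\nabla f_i(x^*)\|>0$. Choose $0<R<a/(4\sigma_{\max})$ such that $\|\nabla f_i\|\ge a/2$ for all $i$ on the closed ball of radius $R$ about $x^*$. A step from this ball has length greater than $2R$, so two consecutive iterates cannot both lie in it. Outside the ball, convexity gives
$$\|\nabla f(x)\|\ge\frac{\operatorname{gap}(x)}{\|x-x^*\|}\ge\kappa:=\frac1R\min_{\|x'-x^*\|=R}\operatorname{gap}(x')>0.\qquad∎$$

**Proof of Theorem 2.3.** Take $f(u,v)=\frac h2u^2+\epsilon^2v^2$ and $x_0=(1,1/\epsilon)$, with $2\epsilon^2\le\sigma_{\min}$ and $2\epsilon<h$. For $k\le k_b+1$, we have $\sigma_k\le\sigma_0\gamma_2^k\le h/2$. Hence $1-h/\sigma_k\le-1$ and $|u_k|\ge1$. Since also $0\le v_k\le1/\epsilon$,
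$$S_{k+1}-S_k=h^2u_k^2(1-h/\sigma_k)+4\epsilon^4v_k^2(1-2\epsilon^2/\sigma_k)\le-h^2+4\epsilon^2<0.$$
The diagnostic fires at $k=k_b+1$, and so $\sum_{j<k}1/\sigma_j\le(k_b+3+\ln k)/\sigma_{\min}$ for all $k\ge1$. It follows that
$$\|\nabla f(x_k)\|\ge2\epsilon^2v_k=2\epsilon\prod_{j<k}\Big(1-\frac{2\epsilon^2}{\sigma_j}\Big)\ge2\epsilon\Big(1-\frac{2\epsilon^2(k_b+3+\ln k)}{\sigma_{\min}}\Big).$$
The right-hand side exceeds $\epsilon$ in the stated range, and the case $k=0$ is immediate. ∎

### A.2 A reference law for same-batch rules

We use the following standard facts; see, e.g., [15]. Call $X$ *$V$-sub-Gaussian* if $\mathbb Ee^{tX}\le e^{t^2V/2}$ for all real $t$. In that case,
$$\mathbb P(|X|>t)\le2e^{-t^2/(2V)},\qquad \mathbb EX^2\le V,\qquad \mathbb EX^4\le16V^2.$$
Hoeffding's lemma states that a centered variable with values in an interval of length $2a$ is $a^2$-sub-Gaussian. Pinsker's inequality states that $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. The Paley–Zygmund inequality states that $\mathbb P(Z\ge t)\ge(\mathbb EZ-t)^2/\mathbb EZ^2$ for $Z\ge0$ and $0\le t\le\mathbb EZ$.

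Throughout, $b\in\{0,\theta\}$. All asymptotic statements refer to $T\to\infty$ and are uniform in $m$, $A$, $r$ and the rule.

**Step 1: what the rule sees.** Let $b_k=\mu v_k+b$ be the second coordinate of $\nabla f(x_k)$. The second coordinates of the sample gradients are $G_{k,i}=b_k-\xi''_{k,i}$, and we write $\bar G_k$ for their average. Set
$$Y_k=\sqrt{m_k}\,\bar G_k,\qquad y_k=|Y_k|,\qquad s_k=\operatorname{sign}Y_k,\qquad \beta_k=\sqrt{m_k}\,b_k.$$
Given the past, $Y_k\sim\mathcal N(\beta_k,1)$, and
$$b_0=b,\qquad b_{k+1}=b_k-\frac{\mu\alpha_k}{\sqrt{m_k}}Y_k. \tag{7}$$

By (5), composing the functions (3) with the reflection $(d_1,d_2)\mapsto(d_1,-d_2)$ changes the sign of every $G_{k,i}$. The rule thus acts as if it were shown
$$s_kG_{k,i}=y_k/\sqrt{m_k}+s_k(G_{k,i}-\bar G_k)$$
in place of $G_{k,i}$. Given $m_k$, the residual vector $(G_{k,i}-\bar G_k)_i$ is centered Gaussian and independent of $Y_k$ and the past. By symmetry, the same is true of its product with $s_k$.

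We may therefore draw these signed residual vectors in advance, for every $k<T$ and every batch size. Let $\omega$ consist of them, the noises $\xi'$ and the seed. The coordinate $u_k$ is determined by $\omega$ and the earlier decisions. By induction:

- the decision to stop before iteration $k$, and the size $m_k$, are functions of $(\omega,y_0,\dots,y_{k-1})$;
- $\alpha_k$ is a function of $(\omega,y_0,\dots,y_k)$;
- the output coefficients are functions of $(\omega,y_0,\dots,y_{K-1})$.

These functions do not depend on $b$. For $K\le k<T$, set $m_k=\beta_k=0$ and let $Y_k$ be an independent standard Gaussian. Denote the law of $(\omega,Y_0,\dots,Y_{T-1})$ on $\Pi_b$ by $P_b$.

**Step 2: the reference law.** Let $\varphi$ be the standard Gaussian density and let $\psi$ be the projection onto $[-1,1]$. Define $Q_b$ in the same way as $P_b$, except that the conditional density of $Y_k$ is $q_{\beta_k}$, where
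$$q_\beta(Y)=\varphi(Y)\big(1+\psi(\beta Y)\big).$$
This is a probability density because $\psi$ is odd. Given $\omega$, the joint density of the magnitudes $y=(y_k)$ and the signs is
$$\prod_{k<T}2\varphi(y_k)\cdot\prod_{k<T}\frac{1+s_k\psi(\beta_ky_k)}2.$$
Summing out the signs from last to first gives two properties of $Q_b$:

- **(a)** The $y_k$ are independent half-normal variables, independent of $\omega$. In particular, $(\omega,y)$ has the same law under $Q_0$ and $Q_\theta$.
- **(b)** Given $\omega$, the *entire* vector $y$, and $s_0,\dots,s_{k-1}$, the sign $s_k$ has mean $\psi(\beta_ky_k)$.

Conditioning on $(\omega,y)$ fixes every decision of the rule. This lets us treat even output coefficients chosen with hindsight as constants.

We next bound the divergence of one step. Let $t=\beta Z$ with $Z\sim\mathcal N(0,1)$, and write $\psi$ for $\psi(t)$. By symmetry,
$$\mathbb E[(1+\psi)\ln(1+\psi)]=\mathbb E\sum_{j\ge1}\frac{\psi^{2j}}{2j(2j-1)}\le\mathbb E\Big[\frac{\psi^2}2+\frac{\psi^4}5\Big],$$
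since the coefficients with $j\ge2$ sum to $\ln2-\frac12<\frac15$. Using $\beta^2=\mathbb Et^2$, $|t-\psi|\le t^2/4$, $|\psi|\le|t|$ and $\mathbb Et^4=3\beta^4$, we obtain
$$\mathrm{KL}\big(q_\beta\,\|\,\mathcal N(\beta,1)\big)=\mathbb E\Big[(1+\psi)\ln(1+\psi)-\psi t+\frac{t^2}2\Big]\le\mathbb E\Big[\frac{(t-\psi)^2}2+\frac{\psi^4}5\Big]\le\beta^4.$$
The chain rule for divergences then gives
$$\mathrm{KL}(Q_b\,\|\,P_b)\le\mathbb E_{Q_b}\sum_{k<K}m_k^2b_k^4. \tag{8}$$

**Step 3: a linear recursion.** Put
$$\ell=(T/m)^{1/8},\qquad\delta=2Te^{-(\ell-1)^2/2}.$$
By Assumption 1, $\ell^2\ge(\ln T)^{5/4}$, so $\delta$ tends to zero faster than every power of $1/T$. Call $y$ *good* if $y_k\le\ell$ for all $k<T$. By (a), $y$ is good with $Q_b$-probability at least $1-\delta$.

In the rest of this step, we work under $Q_b$ and condition on $\omega$ and a good $y$. Let $\tau$ be the first $k<K$ with $|b_k|>\ell\theta$, and let $\tau=\infty$ if there is none. For $k<\min(\tau,K)$, (4) gives $|\beta_ky_k|\le\sqrt m\,\theta\ell^2=\sqrt c<1$, so $\psi(\beta_ky_k)=\beta_ky_k$. Define
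$$n_k=(Y_k-\beta_ky_k^2)\mathbf 1\{k<\tau\},\qquad k<K.$$
By (b), given the earlier signs, $n_k$ is centered and lies in an interval of length $2y_k$. Its conditional variance satisfies
$$\mathbb E[n_k^2\mid s_0,\dots,s_{k-1}]=y_k^2(1-\beta_k^2y_k^2)\mathbf 1\{k<\tau\}\ge(1-c)y_k^2\mathbf 1\{k<\tau\}. \tag{9}$$

Set $\lambda_k=\mu\alpha_ky_k^2$. Since $\mu\alpha_k\le\theta^2$, we have $0\le\lambda_k\le\theta^2\ell^2\le1$. Consider the linear recursion
$$\tilde b_0=b,\qquad\tilde b_{k+1}=(1-\lambda_k)\tilde b_k-\frac{\mu\alpha_k}{\sqrt{m_k}}n_k. \tag{10}$$
By (7), $\tilde b_k=b_k$ for $k\le\min(\tau,K)$.

By Hoeffding's lemma, the last term of (10) is conditionally sub-Gaussian with parameter $(\mu\alpha_ky_k)^2/m_k\le\theta^2\lambda_k$. Because $(1-\lambda_k)^2+\lambda_k\le1$, induction shows that
$$\tilde b_k-b\prod_{j<k}(1-\lambda_j)$$
is $\theta^2$-sub-Gaussian for every $k\le K$. The subtracted term lies in $[0,\theta]$. Minkowski's inequality and a union bound therefore give
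$$\mathbb E_{Q_b}[\tilde b_k^4\mid\omega,y]\le(\theta+2\theta)^4=81\theta^4,\qquad Q_b(\tau<\infty\mid\omega,y)\le\delta. \tag{11}$$

**Step 4: the two laws are close.** Let $\mathcal E$ be the event that $y$ is good and $\tau=\infty$. Since $\sum_km_k^2\le mT$, (11) shows that $\mathcal E$ contributes at most $81mT\theta^4=81c^2$ to the right-hand side of (8).

The complement of $\mathcal E$ has probability at most $2\delta$. By (7), we always have $|b_k|\le1+\sum_{j<T}y_j$, so the sum in (8) has $L^2$ norm $O(T^6)$. By the Cauchy–Schwarz inequality, the complement contributes $O(T^6\sqrt\delta)=o(1)$. For large $T$, the divergence is thus at most $98c^2$, and Pinsker's inequality yields
$$\mathrm{TV}(P_b,Q_b)\le7c,\qquad b\in\{0,\theta\}. \tag{12}$$

### A.3 Results of Section 3

**Proof of Theorem 3.1.** All decisions are functions of $(\omega,y)$ that do not depend on $b$. By (a), their law is the same under $Q_0$ and $Q_\theta$. The claim follows from (12) and the triangle inequality. ∎

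**Proof of Theorem 3.2.** The second coordinate of $\nabla f(\hat x)$ is
$$\hat b=b-\sum_{k<K}\frac{\mu p_k}{\sqrt{m_k}}Y_k,$$
and (6) gives $\operatorname{gap}(\hat x)\ge\hat b^2/(2\mu)$.

Work under $Q_b$, and condition on $\omega$ and a good $y$. Define $\hat b'$ by replacing $Y_k$ in this formula with $\sqrt{m_k}\,y_k^2\tilde b_k+n_k$. Then $\hat b'=\hat b$ whenever $\tau=\infty$. By (10), $\hat b'$ is a linear function of $(b,n_0,\dots,n_{K-1})$:
$$\hat b'=\pi b-M,\qquad M=\sum_{k<K}w_kn_k,$$
where $\pi$ and the $w_k$ depend only on $(\omega,y)$.

Evaluate this linear function at $b=1$ and $n_k=-\sqrt{m_k}\,y_k^2$. Then (10) gives $\tilde b_k=1$ for all $k$, every substitute for $Y_k$ vanishes, and $\hat b'=1$. Hence $1-\pi=\sum_kw_k\sqrt{m_k}\,y_k^2$. The Cauchy–Schwarz inequality gives
$$(1-\pi)^2\le W\sum_{k<K}m_ky_k^2,\qquad W:=\sum_{k<K}w_k^2y_k^2. \tag{13}$$
Thus the rule cannot reduce the initial error without adding noise.

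By Hoeffding's lemma, $M$ is conditionally $W$-sub-Gaussian. By (9), (11) and the orthogonality of martingale differences,
$$\mathbb E[M^2\mid\omega,y]\ge(1-c)(1-\delta)W\ge W/2$$
for large $T$. If $W>0$, the Paley–Zygmund inequality gives
$$Q_b(M^2\ge W/4\mid\omega,y)\ge\frac{(W/4)^2}{16W^2}=\frac1{256}. \tag{14}$$

Let $\mathcal B$ be the event that $y$ is good and $W\ge1/(128T)$. By (a), its probability is the same under $Q_0$ and $Q_\theta$.

*Case 1: $\mathcal B$ has probability at least $1/4$.* On $\Pi_0$, we have $\hat b'=-M$. By (14), (11) and (12),
$$P_0\Big(\hat b^2\ge\frac1{512T}\Big)\ge\frac1{1024}-\delta-7c\ge\frac1{2000}$$
for large $T$. On this event,
$$\operatorname{gap}(\hat x)\ge\frac1{1024\mu T}=\frac{A}{1024c}\sqrt{\frac mT}\ge A\sqrt{\frac mT},$$
which proves (i).

*Case 2: $\mathcal B$ has probability less than $1/4$.* Each $m_k$ depends only on $\omega$ and the earlier magnitudes, so (a) gives $\mathbb E\sum_km_ky_k^2=\mathbb E\sum_km_k\le T$. By Markov's inequality, the event
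$$y\text{ is good},\qquad W<\frac1{128T},\qquad\sum_km_ky_k^2\le8T$$
has $Q_\theta$-probability at least $1-\delta-\frac14-\frac18=\frac58-\delta$. On this event, (13) gives $\pi\ge3/4$, and Chebyshev's inequality gives
$$Q_\theta(|M|>\theta/4\mid\omega,y)\le\frac{16W}{\theta^2}\le\frac1{8c}\sqrt{\frac mT}=o(1).$$
When $\pi\ge3/4$ and $|M|\le\theta/4$, we have $\hat b'\ge\theta/2$. By (11) and (12),
$$P_\theta(\hat b\ge\theta/2)\ge\frac58-7c-o(1)\ge\frac12$$
for large $T$. On this event, $\operatorname{gap}(\hat x)\ge\theta^2/(8\mu)=A/8$, which proves (ii). ∎

**Proof of Proposition 3.3.** Assumption 1 implies $\bar\alpha_0\le\bar\alpha_\theta\le1$ when $T$ is large in terms of $A$. Consider $j$ steps of size $\alpha\le1$ with batch size one. In a coordinate of curvature $h\in\{1,\mu\}$, the initial gap is multiplied by $(1-\alpha h)^{2j}$, and the noise adds
$$\frac h2\alpha^2\sum_{i<j}(1-\alpha h)^{2i}\le\frac\alpha2$$
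in expectation. Therefore
$$\mathbb E[\operatorname{gap}(x_j)]\le\frac12e^{-2\alpha j}+\frac{b^2}{2\mu}e^{-2\alpha\mu j}+\alpha. \tag{15}$$
For $\alpha=\bar\alpha_b$ and $j\ge T/2$, the first two terms sum to at most $1/(2T)$ if $b=0$, and at most $(1+A)/(2T)$ if $b=\theta$. In both cases, (15) is at most $\frac32\bar\alpha_b$ for large $T$. This proves the first claim.

The test selects the wrong step size with probability at most
$$2\exp(-\lfloor T/2\rfloor\theta^2/8)=2\exp\big(-\Omega(\sqrt{T/m})\big)=o(1/T).$$
The remaining samples are independent of the test, and (15) is at most $2+A$ for either step size. The second claim follows. ∎

**Proof of Corollary 3.4.** By Theorem 3.2, the expected gap is at least $A\sqrt{m/T}/2000$ on $\Pi_0$ or at least $A/16$ on $\Pi_\theta$.

For (i), divide these bounds by $2\bar\alpha_0$ and $2\bar\alpha_\theta$, respectively, and use Proposition 3.3. The resulting ratios are at least $\sqrt{mT}/(4000\ln T)$ and $c\sqrt{T/m}/(32\ln T)$.

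For (ii), we have $D=0$ on $\Pi_0$, so the first alternative gives $C\ge\sqrt{mT}/2000$. On $\Pi_\theta$, we have $D=\theta/\mu$ and $D/\sqrt T=Ac^{-1/2}(m/T)^{1/4}$, which lies in $[1/T,1]$ for large $T$. The second alternative then gives $A/16\le3CD/\sqrt T$, that is, $C\ge\sqrt c\,(T/m)^{1/4}/48$. Either inequality implies the claim. ∎
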